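# The price of lifting: sharp limits on the sampling intervals certified by lifted data-driven parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switched systems approach of Wildhagen, Berberich, Hertneck and Allgöwer certifies a maximum sampling interval (MSI) from noisy data by bounding each column of a lifted disturbance matrix. We determine how far any method of this kind can go. Consider a controllable plant with a simple dominant eigenvalue $\lambda>0$ that is affected by the disturbance, and with all other modes stable. Take $N$ samples with independent uniform inputs and independent, rotation-invariant disturbances that approach their bound at a polynomial rate. The best certifiable MSI is then of order $\sqrt{\ln N}$ if $\lambda>1$, and of order $\ln N$ if $\lambda=1$. If $\lambda<1$, it is $\exp(\Theta(\sqrt{\ln N}))$ for a given gain that feeds back the dominant mode and is uniformly contractive over all sampling intervals. We find the exact leading constant in each case. The same data support MSIs that are at least logarithmic, at least polynomial, and infinite, respectively. For plants with all eigenvalues outside the unit circle and an invertible disturbance matrix, we also show that even the exact lifted disturbance set yields an MSI bounded independently of $N$, whenever the recorded states stay in a fixed ball.

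## I. Introduction

In a networked control loop, the input is held between updates whose timing is not known in advance. The maximum sampling interval (MSI) is the largest bound on the time between updates under which stability is retained. If the plant is unknown, the MSI has to be certified from measurements.

Wildhagen et al. [1] proposed a switched systems approach to this task. For each interval length $h$, they regress $x(t+h)$ on $x(t)$ and the intermediate inputs, bound the accumulated disturbance in each column of the regression, and verify stability for all matrices that fit. They observed tight estimates for long records with little noise. In their outlook, they asked whether and how the parametrizations can be made less conservative, and suggested tighter descriptions of the lifted disturbance. A related lifting is used for self-triggered control in [2], while [3] sharpens the other approach of [1], which is based on input/output arguments.

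The main contribution of this article is the asymptotically exact performance of the best *column-wise* parametrization. We grant the method the exact range of each disturbance column and a lossless stability test. Under Assumptions 1 and 2 below, the certified MSI behaves as follows, with probability tending to one.

| Dominant eigenvalue | Best column-wise lifting | Same data, used one step at a time |
|---|---|---|
| $\lambda<1$, given gain | $\exp\big((1+o(1))\sqrt{8\ln(1/\lambda)\ln N/\nu}\big)$ | $\infty$ |
| $\lambda=1$, best gain | $(1+o(1))\ln N/\Lambda^*(y_*)$ | at least $N^{\kappa}$ |
| $\lambda>1$, best gain | $(1+o(1))\sqrt{2\ln N/(\nu\ln\lambda)}$ | at least $\kappa\ln N$ |

Here $\nu=(n_d+1)/2$ for disturbances that are uniform on an $n_d$-dimensional ball, $\Lambda^*(y_*)$ is an explicit large-deviation rate, and $\kappa>0$. The benchmark of [1] belongs to the second row. In the third row, the upper bound holds for every experiment with inputs bounded by one. Our second contribution concerns the full structure of the lifted disturbance. For completely unstable plants with an invertible disturbance matrix and bounded recorded states, even this structure leaves a ceiling that no amount of data removes.

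Multi-step set-membership predictors were studied in [4], [5], where convergence is obtained from an assumption that the data eventually explore the disturbance set. Single-step and multi-step models are compared in [6], and their statistical efficiency in [7]. Convergence rates of one-step membership sets are given in [8], [9]. We are not aware of earlier results that quantify how the data requirement of multi-step membership sets grows with the horizon.

Several of our tools are borrowed. Lemma 6 adapts the argument of [8], [9], which waits for nearly extreme disturbances. The case $\lambda=1$ rests on the mechanism of the Erdős–Rényi law [10]. Small deviations of a single weighted sum are classical [11], and we make such an estimate uniform over directions using Szemerédi's cube argument [12]. For $\lambda>1$, we use an elementary form of the gain-margin limitation of [13].

Section II gives the setup. Section III proves the upper bounds, and Section IV shows that they are attained. Section V treats parametrizations that are not column-wise. Section VI contains examples, and Section VII concludes.

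We write $\|\cdot\|$ for the Euclidean and spectral norms, and "w.h.p." for "with probability tending to one as $N\to\infty$". Constants $C$ may change from line to line. They never depend on $N$ or on a horizon.

## II. Setup and Problem Statement

### A. System under aperiodic sampling

Consider $x(t+1)=Ax(t)+Bu(t)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The input $u(t)=Kx(t_k)$ is held for $t_k\le t<t_{k+1}$. Define
$$\Theta_h=\begin{bmatrix}A^h&A^{h-1}B&\cdots&B\end{bmatrix},\qquad M(\Theta,K)=\Theta\begin{bmatrix}I&K^\top&\cdots&K^\top\end{bmatrix}^\top .$$
Then $x(t_{k+1})=M(\Theta_{h_k},K)x(t_k)$, where $h_k=t_{k+1}-t_k$.

A family of sets $\Sigma^h\ni\Theta_h$ *certifies* $\bar h$ for $K$ if $x_{k+1}=M(\Theta^{(k)},K)x_k$ is asymptotically stable for all sequences $h_k\le\bar h$ and $\Theta^{(k)}\in\Sigma^{h_k}$. Our negative results use only constant sequences. They therefore also hold if, as in [1], one matrix is fixed for each $h$.

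### B. Available data

The data $x(0),\dots,x(N)$ and $u(0),\dots,u(N-1)$ satisfy
$$x(t+1)=Ax(t)+Bu(t)+B_dd(t),\qquad d(t)\in\mathbb R^{n_d},\quad\|d(t)\|\le\bar d,$$
with $\bar d>0$. Let $z_h(t)$ stack $x(t),u(t),\dots,u(t+h-1)$. For $0\le t\le N-h$,
$$x(t+h)=\Theta_hz_h(t)+d_h(t),\qquad d_h(t)=\sum_{i=0}^{h-1}A^iB_d\,d(t+h-1-i).$$

Let $\mathcal D_h$ be the set of all sequences $(d_h(t))_t$ generated by admissible disturbances. Let $\mathcal Z_h$ be the compact convex set of possible values of a single column $d_h(t)$. Define
$$\Sigma^h_{\rm ex}=\{\Theta:(x(t+h)-\Theta z_h(t))_t\in\mathcal D_h\},$$
$$\Sigma^h_{\rm col}=\{\Theta:x(t+h)-\Theta z_h(t)\in\mathcal Z_h\text{ for all }t\}.$$

The first set is the ideal set $\Sigma^h_{AB}$ of [1]. We call a parametrization *column-wise* if it contains $\Sigma^h_{\rm col}$ for each $h$. This covers Algorithm 1 of [1] with either of its multiplier classes. It also covers every refinement that uses better singular value estimates or other valid shapes for the column bound.

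**Assumption 1.** The pair $(A,B)$ is controllable. The matrix $A$ has an algebraically simple eigenvalue $\lambda>0$, and all other eigenvalues have modulus less than $\min\{1,\lambda\}$. With
$$Av=\lambda v,\qquad w^\top A=\lambda w^\top,\qquad w^\top v=1,$$
we have $c:=B_d^\top w\ne0$. If $\lambda<1$, a gain $K$ is given such that $Kv\neq0$ and $\sup_h\|M(\Theta_h,K)\|_*<1$ in some induced norm.

For $\lambda<1$, design is trivial because one can take $K=0$, so we study analysis instead. The norm condition holds for all sufficiently small gains. By controllability, $b:=B^\top w\ne0$.

**Assumption 2.** The state $x(0)$ is fixed, and all $u(t)$ and $d(t)$ are independent. Each $u(t)$ is uniform on $[-1,1]^m$. The $d(t)$ have a common law that is invariant under orthogonal maps. For some $\nu>0$, all unit vectors $e$ and all $\eta>0$,
$$C^{-1}\min\{1,\eta\}^\nu\le\mathbb P(\bar d-e^\top d\le\eta)\le C\eta^\nu.\tag{1}$$

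The input law is that of the numerical study in [1]. The uniform law on the ball satisfies (1) with $\nu=(n_d+1)/2$.

### C. Problem statement

Let $h_{\rm col}(K)$ be the supremum of the bounds certified for $K$ by the sets $\Sigma^h_{\rm col}$, or zero if there is none. Put $h_{\rm col}=\sup_Kh_{\rm col}(K)$, and define $h_{\rm ex}$ in the same way.

**Problem 1.** Determine the growth in $N$ of
$$X_N:=\begin{cases}\ln h_{\rm col}(K),&\lambda<1,\\ h_{\rm col},&\lambda\ge1.\end{cases}$$

To state the answer, let
$$Y=b^\top u(0)+c^\top d(0),\qquad\Lambda(\tau)=\ln\mathbb Ee^{\tau Y},\qquad\Lambda^*(y)=\sup_\tau\,(\tau y-\Lambda(\tau)).$$
The number $y_*=\bar d\|c\|$ lies strictly between $\mathbb EY=0$ and $\operatorname{ess\,sup}Y=y_*+\|b\|_1$. Hence $\Lambda^*$ is positive, finite and continuous near $y_*$. Put $\theta=|\ln\lambda|$, $\varphi_h=\sum_{i<h}\lambda^i$, and
$$T_N=\begin{cases}\sqrt{8\theta\ln N/\nu},&\lambda<1,\\ \ln N/\Lambda^*(y_*),&\lambda=1,\\ \sqrt{2\ln N/(\nu\theta)},&\lambda>1.\end{cases}$$
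We will prove that $X_N/T_N\to1$ in probability.

## III. Limits of column-wise parametrizations

### A. Main idea

For $a\in\mathbb R^n$, put $g_i(a)=(A^iB_d)^\top a$. When $t$ and $h$ are fixed, abbreviate $d^{(i)}=d(t+h-1-i)$. The *slack* of column $t$ in direction $a$ is
$$s_h(a,t)=\max_{p\in\mathcal Z_h}a^\top p-a^\top d_h(t)=\sum_{i<h}\big(\bar d\|g_i(a)\|-g_i(a)^\top d^{(i)}\big).\tag{2}$$
By convexity, $\Theta_h+\Delta\in\Sigma^h_{\rm col}$ if and only if
$$-a^\top\Delta z_h(t)\le s_h(a,t)\qquad\text{for all }a\text{ and }t.\tag{3}$$

Each term in (2) is nonnegative. A column has little slack only if many consecutive disturbances are nearly extreme at once, which is rare. Until such a column occurs, a model that defeats the controller remains consistent with the data.

We use perturbations $\Delta=vf^\top$. By homogeneity, it then suffices to check (3) for $|a^\top v|=1$. In particular, (3) holds if
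$$|f^\top z_h(t)|\le s_h^*(t):=\inf_{|a^\top v|=1}s_h(a,t)\qquad\text{for all }t.\tag{4}$$

### B. Slack of the lifted disturbance

The infimum in (4) ranges over an unbounded set, and the other modes can cancel the dominant one in $g_i(a)$. The next lemma shows that this affects few indices.

**Lemma 3.** Suppose Assumption 1 holds, and let $\epsilon\in(0,1)$. There is a function $\omega(L)=o(L)$ with the following property. For every $L\in\mathbb N$ and $R\ge1$, there is a collection of at most $C(LR)^n$ lists $(e_0,\dots,e_{L-1})$ of unit vectors. For each $a$ with $|a^\top v|=1$, some list and some set $\mathcal I\subseteq\{0,\dots,L-1\}$ with $|\mathcal I|\ge L-\omega(L)$ satisfy
$$\|g_i(a)\|\ge(1-\epsilon)\|c\|\lambda^i,\qquad\Big\|\frac{g_i(a)}{\|g_i(a)\|}-e_i\Big\|\le\frac1R\qquad(i\in\mathcal I).$$

The proof is deferred to the Appendix.

**Lemma 4.** Suppose Assumptions 1 and 2 hold with $\lambda\ne1$, and fix $C_0>0$. If $L\le h$ and $\gamma\le C_0\min\{1,\lambda^L\}$, then, uniformly in $h$ as $L\to\infty$,
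$$\mathbb P\big(s_h^*(t)<\gamma\big)\le\exp\big(-(1-o(1))\,\nu\theta L^2/2\big).$$

*Proof.* Apply Lemma 3 with $\epsilon=1/2$ and $R=e^{\theta L}$. If $s_h(a,t)<\gamma$, then each term of (2) is below $\gamma$. Thus, for $i\in\mathcal I$,
$$\bar d-e_i^\top d^{(i)}\le\frac{2\gamma}{\|c\|\lambda^i}+\frac{\bar d}R\le Ce^{-\theta j_i},$$
where $j_i=i$ if $\lambda>1$, and $j_i=L-i$ if $\lambda<1$. Moreover,
$$\sum_{i\in\mathcal I}j_i\ge L(L-1)/2-L\,\omega(L).$$
For a fixed list and a fixed $\mathcal I$, independence and (1) bound the probability by $C^L\exp(-\nu\theta\sum_{\mathcal I}j_i)$. There are only $e^{O(L)}$ choices of the list and of $\mathcal I$. ∎

### C. Upper bounds on the certified MSI

**Theorem 5.** Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$, w.h.p. $X_N\le(1+\varepsilon)T_N$. If $\lambda>1$, this remains true for arbitrary inputs with $\|u(t)\|_\infty\le1$, even if they depend on the entire disturbance sequence.

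*Proof.* For $\lambda\ge1$, take $h=\lceil(1+\varepsilon)T_N\rceil$ and
$$\Delta_\rho=\rho\,v\begin{bmatrix}0&\lambda^{h-1}b^\top&\cdots&b^\top\end{bmatrix}.$$
Then $M(\Theta_h+\Delta_\rho,K)=M(\Theta_h,K)+\rho\varphi_hvb^\top K$. For every $K$,
$$w^\top M(\Theta_h+\Delta_{-1},K)=\lambda^hw^\top.\tag{5}$$

*Case $\lambda>1$.* The function $p(\rho)=\det(\lambda^hI-M(\Theta_h+\Delta_\rho,K))$ is affine because the perturbation has rank at most one. By (5), $p(\rho)=(1+\rho)p(0)$. If the closed-loop matrix is Schur, then
$$(\lambda^h-1)^n<|p(\rho)|<(\lambda^h+1)^n.$$
Consequently, no gain stabilizes both $\Theta_h$ and $\Theta_h+\Delta_\rho$ when
$$\rho=\Big(\frac{\lambda^h+1}{\lambda^h-1}\Big)^n-1=O(\lambda^{-h}).\tag{6}$$

For this $\rho$, the left side of (4) is at most $\rho\varphi_h\|b\|_1\le C_0$. By Lemma 4 with $L=h$, condition (4) fails at some $t$ with probability at most $N^{1-(1+\varepsilon)^2+o(1)}\to0$. The slack does not involve the inputs, so only their amplitude was used.

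*Case $\lambda=1$.* By (5), it suffices to show that $\Delta_{-1}$ satisfies (3) w.h.p. A violation at time $t$ means that
$$\sigma\sum_{i<h}b^\top u(t+i)>s_h(a,t)$$
for some $a$ with $a^\top v=\sigma\in\{\pm1\}$. Apply Lemma 3 with $L=h$ and $R=1/\epsilon$. Since $0\le\bar d-e^\top d\le2\bar d$ for unit vectors $e$,
$$s_h(a,t)\ge\|c\|\sum_{i<h}(\bar d-e_i^\top d^{(i)})-y_*\big(3\epsilon h+2\omega(h)\big).$$
For large $h$, a violation therefore implies
$$\sum_{i<h}\big(\sigma b^\top u(t+i)+\|c\|e_i^\top d^{(i)}\big)>(1-4\epsilon)y_*h.$$

For a fixed list and sign, the summands are independent copies of $Y$. Chernoff's inequality and a union bound give a total failure probability of at most
$$CNh^n\exp\big(-h\Lambda^*((1-4\epsilon)y_*)\big).$$
This tends to zero if $\epsilon$ is small enough relative to $\varepsilon$.

*Case $\lambda<1$.* Take $h=\lceil e^{(1+\varepsilon)T_N}\rceil$ and an index $j$ with $(Kv)_j\ne0$. Define $f$ by
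$$f^\top z_h(t)=\frac{2n}{(Kv)_j}\cdot\frac1h\sum_{i<h}u_j(t+i).$$
The perturbation $vf^\top$ changes the trace of the closed-loop matrix by $2n$, so the two closed-loop matrices cannot both be Schur.

By Hoeffding's inequality, w.h.p. the left side of (4) is at most $\gamma=C\sqrt{\ln N/h}=h^{-1/2+o(1)}$ for all $t$. Apply Lemma 4 with
$$L=\lfloor\ln(1/\gamma)/\theta\rfloor=(1+o(1))\ln h/(2\theta).$$
Then $\nu\theta L^2/2=((1+\varepsilon)^2+o(1))\ln N$, and (4) holds w.h.p. ∎

## IV. Attaining the limits

### A. Accuracy of the lifted sets

If $\lambda\ge1$, put $P=I-vw^\top$ and $\xi=w^\top x$, and let $\Delta_\xi=\Delta(v,0)$ be the image of the stacked vector $(v,0)$. If $A$ is Schur, put $P=I$, $\xi=0$ and $\Delta_\xi=0$.

Let $z_h'(t)$ be $z_h(t)$ with $x(t)$ replaced by $Px(t)$. It lies in $\mathcal V_h=\operatorname{im}P\times\mathbb R^{mh}$. Since $Px(t)$ is the state of a stable system with bounded inputs, $\|z_h'(t)\|\le C\sqrt h$. Writing $\Delta'$ for the restriction of $\Delta$ to $\mathcal V_h$, we have
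$$\Delta z_h=\Delta_\xi\,\xi+\Delta'z_h'.$$

**Lemma 6.** Suppose Assumption 2 holds. Suppose also that either Assumption 1 holds, or $A$ is Schur and $(A,B)$ is controllable. Fix $a\in\mathbb R^n$ and $\beta\in(0,1/2)$. Let $H$ and $r:=\operatorname{diam}\mathcal Z_H$ be at most $N^{o(1)}$, and let the deterministic numbers $\eta_h$ satisfy
$$\mathbb P(s_h(a,0)\le\eta_h)\ge N^{2\beta-1}\qquad(h\le H).$$
Put $\Xi=\max_{t\le N^{1-\beta}}|\xi(t)|$. Then, w.h.p., all $h\le H$ and all $\Theta_h+\Delta\in\Sigma^h_{\rm col}$ satisfy
$$\|\Delta_\xi\|(1+\Xi)\le N^{-\beta/5},\qquad\|a^\top\Delta\|\le C(\eta_h+N^{-\beta/5}).$$

*Proof.* Split the first $N^{1-\beta}$ steps into blocks of length $n+H$. In each block, consider the column that starts at the time $t$ reached after $n$ steps. Fix a unit vector $y\in\mathcal V_h$.

Condition on the earlier blocks and on the disturbances before $t$. Then $y^\top z_h'(t)$ equals a constant plus $q^\top U$, where $U$ collects $n+h$ fresh inputs. By controllability, $\|q\|$ is bounded below independently of $y$ and $h$. The variable $q^\top U$ is symmetric, and its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality thus gives $|y^\top z_h'(t)|\ge\gamma_0$ with conditional probability at least $1/24$, for a constant $\gamma_0>0$.

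The disturbances from time $t$ on are independent of $z_h'(t)$, and the slacks $s_h(\pm a,t)$ have the same law. Hence each block has conditional probability at least $N^{2\beta-1}/24$ of satisfying
$$\sigma y^\top z_h'(t)\ge\gamma_0,\qquad s_h(-\sigma a,t)\le\eta_h$$
for some sign $\sigma$. The probability that no block does so is at most $\exp(-N^{\beta-o(1)})$.

Take a union bound over $h\le H$ and over a net of the unit sphere of $\mathcal V_h$ with mesh $\gamma_0/(2C\sqrt h)$. Such a net needs at most $\exp(N^{o(1)})$ points. Choosing the net point nearest to the direction of $a^\top\Delta'$ and using (3), we obtain
$$\tfrac{\gamma_0}2\|a^\top\Delta'\|\le\eta_h+|a^\top\Delta_\xi|\,\Xi.\tag{7}$$
This proves the lemma if $A$ is Schur.

For $\lambda\ge1$, put $\Xi_1=|\xi(\lfloor N/2\rfloor)|$. Then, w.h.p.,
$$1+\Xi\le N^{-\beta/4}\,\Xi_1.\tag{8}$$
Indeed, if $\lambda=1$, then $\xi$ is a centered random walk. Kolmogorov's inequality gives $1+\Xi\le N^{1/2-3\beta/8}$, and the central limit theorem gives $\Xi_1\ge N^{1/2-\beta/8}$. If $\lambda>1$, then $\lambda^{-t}\xi(t)$ is bounded and converges to a random variable that has a density, which also gives (8).

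Apply (7) to the coordinate vectors with $\eta_h=r$, for which the slack condition always holds. This gives $\|\Delta'\|\le C(r+\|\Delta_\xi\|\Xi)$. Consistency also implies $\|\Delta z_h(\lfloor N/2\rfloor)\|\le r$. Therefore
$$\|\Delta_\xi\|\Xi_1\le r+C\sqrt H\,(r+\|\Delta_\xi\|\Xi).$$
By (8), the last term can be absorbed into the left side, so $\|\Delta_\xi\|\Xi_1\le C\sqrt H\,r$. Using (8) again proves the first claim, and (7) then proves the second. ∎

To apply the lemma, we need a lower bound on the probability of a small slack. Suppose $\|g_i(a)\|\le C\mu^i$ with $0<\mu<1$. Choose $L=\ln(1/\eta)/\ln(1/\mu)+O(1)$ so that the terms of (2) with $i\ge L$ sum to at most $\eta/2$. By (1), a term with $i<L$ is at most $\eta/(2L)$ with probability at least $C^{-1}(\mu^{L-i}/L)^\nu$. Multiplying these probabilities gives, uniformly in $h$ as $\eta\to0$,
$$\mathbb P(s_h(a,0)\le\eta)\ge\exp\Big(-(1+o(1))\frac{\nu\ln^2(1/\eta)}{2\ln(1/\mu)}\Big).\tag{9}$$

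### B. A robust gain

Let $\lambda\ge1$, and let $A_s$ be the restriction of $A$ to $\ker w^\top$. Fix a norm $|\cdot|$ on this space in which $A_s$ has norm at most $\mu\in(0,1)$. Choose $u_0$ with $b^\top u_0=1$, and set
$$K=-ku_0w^\top,\qquad k=\lambda-1+\delta,\qquad x_e=(I-A_s)^{-1}PBu_0.$$

Use the coordinates $\xi$ and $\chi=Px+k\xi x_e$, and let $\zeta_h$ stack $x_e$ and $h$ copies of $u_0$. Direct substitution shows that $M(\Theta_h+\Delta,K)$ acts as
$$\begin{aligned}\xi^+&=(1-\delta\varphi_h)\xi+w^\top p,\\ \chi^+&=A_s^h\chi-k\delta\varphi_h\xi x_e+Pp+kx_ew^\top p,\end{aligned}\tag{10}$$
where
$$p=\xi(\Delta_\xi-k\Delta\zeta_h)+\Delta(\chi,0).$$

**Lemma 7.** Suppose Assumption 1 holds with $\lambda\ge1$. There is $\epsilon_0>0$ such that, for every $H$, the sets
$$\Big\{\Theta_h+\Delta:\ \|\Delta\|\le\frac{\epsilon_0\varphi_h}{\varphi_H\sqrt H}\Big\}$$
certify $H$ for some gain.

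*Proof.* Take $\delta=1/\varphi_H$, so that $k\le\lambda$ and $\delta\varphi_h\le1$. Fix $\alpha>0$ with $\alpha\lambda|x_e|\le1/2$. The norm $V=|\xi|+\alpha|\chi|$ is equivalent to $\|x\|$, uniformly in $H$. For $\Delta=0$, (10) gives
$$V^+\le\big(1-\min\{\tfrac12,1-\mu\}\,\delta\varphi_h\big)V.$$
The perturbation adds at most $C\sqrt H\|\Delta\|V\le C\epsilon_0\delta\varphi_hV$. For small $\epsilon_0$, all maps are uniform contractions. ∎

### C. Matching lower bounds

**Theorem 8.** Suppose Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$, w.h.p. $X_N\ge(1-\varepsilon)T_N$.

*Proof.* Since $\varepsilon$ is arbitrary and $T_N\to\infty$, rounding is immaterial. In the first two cases, fix $\beta>0$ with $2\beta<1-(1-\varepsilon)^2$, and apply Lemma 6 to the coordinate vectors. For these vectors, $\|g_i(a)\|\le C\lambda^i$.

*Case $\lambda<1$.* Take $H=\lfloor e^{(1-\varepsilon)T_N}\rfloor$ and $\eta_h=1/(\sqrt H\ln H)$. By (9), the slack probability is at least $N^{-(1-\varepsilon)^2-o(1)}$. Lemma 6 gives $\|\Delta\|\le C/(\sqrt H\ln H)$. Every closed-loop matrix is thus within $C/\ln H$ of the true one, and the contraction in Assumption 1 persists.

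*Case $\lambda>1$.* Take $H=\lfloor(1-\varepsilon)T_N\rfloor$ and $\eta_h=\lambda^{h-H}/H$. Note that $\lambda^H=N^{o(1)}$. By (1), all terms of (2) are at most $\eta_h/H$ with probability at least
$$\prod_{i<h}C^{-1}\big(\lambda^{h-H-i}/H^2\big)^\nu\ge e^{-\nu\theta H^2/2-O(H\ln H)}=N^{-(1-\varepsilon)^2-o(1)}.$$
Lemma 6 gives $\|\Delta\|\le C\lambda^{h-H}/H$. Since $\varphi_h/\varphi_H\ge\lambda^{h-H}/C$, Lemma 7 applies for large $N$.

*Case $\lambda=1$.* Here the lifted sets need not be small. We show instead that the data determine the sign of the response to a held input, which suffices for a small gain.

Fix small $\epsilon,\beta>0$, and put $y_1=y_*+\epsilon$. Let $\tau>0$ solve $\Lambda'(\tau)=y_1$. Write $\mathbb E_\tau$ for expectation under the law of $(u,d)$ reweighted by $e^{\tau Y-\Lambda(\tau)}$. Set
$$\alpha=\mathbb E_\tau b^\top u>0,\qquad u_0=\frac{\mathbb E_\tau u}\alpha,\qquad H=\Big\lfloor\frac{(1-3\beta)\ln N}{\Lambda^*(y_1)+\tau\epsilon}\Big\rfloor.$$
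As $\epsilon\to0$, the parameter $\tau$ stays bounded. We may therefore choose $\epsilon$ and $\beta$ so that $H\ge(1-\varepsilon)T_N$ for large $N$.

*Step 1: rough bounds.* Apply Lemma 6 to the coordinate vectors with $\eta_h=r\le CH$. Apply it also to the rows of $P$ with $\eta_h=H^{-5}$. For these rows, $g_i(a)$ decays geometrically, so (9) gives a slack probability of $N^{-o(1)}$. Thus, w.h.p., every consistent $\Delta$ with $h\le H$ satisfies
$$\|\Delta\|\le CH,\qquad\|P\Delta\|\le CH^{-5},\qquad\|\Delta_\xi\|(1+\Xi)\le N^{-\beta/5}.\tag{11}$$

*Step 2: averaging columns.* Split the first $N^{1-\beta}$ steps into $J=N^{1-\beta-o(1)}$ blocks. Block $j$ has $\ell=\lceil\sqrt H\rceil$ preliminary steps, followed by $H$ steps that start at a time $t_j$. Let $S_j$ be the sum of $b^\top u+c^\top d$ over these $H$ steps. Define the weight
$$W_j=\prod_{i=1}^{\ell}\frac{e^{\tau b^\top u(t_j-i)}}{\mathbb Ee^{\tau b^\top u}}\cdot e^{\tau S_j-H\Lambda(\tau)}\cdot\mathbf 1\{S_j\le H(y_1+\epsilon)\}.$$
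Then $\mathbb EW_j\le1$ and $W_j\le N^{1-3\beta+o(1)}$.

Without the indicator, $W_j$ is the density of a product law on the block. Under this law, all inputs have mean $\alpha u_0$, and the preliminary disturbances have mean zero. The later disturbances satisfy $\mathbb E_\tau c^\top d=y_1-\alpha$. By Hoeffding's inequality, the indicator removes a mass of at most $e^{-H/C}$.

Let $G_j$ be a fixed function of the variables of block $j$, with $\|G_j\|\le CH^2$. The average $J^{-1}\sum_jW_jG_j$ has variance at most $N^{-2\beta+o(1)}$. Hence it is w.h.p. within $H^{-2}$ of the mean of $G_j$ under the product law. Also, $Px(t_j)$ is a function of the preliminary steps up to an error $O(\mu^\ell)$. Stacking the quantities for all $h\le H$ into $G_j$, we obtain w.h.p.
$$\frac1J\sum_jW_jz_h'(t_j)=\alpha\zeta_h+O(H^{-2}),\qquad\frac1J\sum_jW_js_h(w,t_j)=h(\alpha-\epsilon)+O(H^{-2}),$$
and $J^{-1}\sum_jW_j=1+o(1)$. The second identity uses $g_i(w)=c$.

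Now average (3) with $a=w$ and these weights. By (11), the error terms contribute $o(1)$, so
$$-\alpha\,w^\top\Delta\zeta_h\le h(\alpha-\epsilon)+o(1).$$
Consequently, for all $h\le H$ and all consistent $\Delta$,
$$\gamma_1:=\frac{\epsilon}{2\alpha}\le h+w^\top\Delta\zeta_h\le CH^{3/2}.\tag{12}$$

*Step 3: contraction.* Take $k=\delta=H^{-5}$. For large $N$, substituting (11) and (12) into (10) gives
$$|\xi^+|\le(1-k\gamma_1/2)|\xi|+CH|\chi|,$$
$$|\chi^+|\le CkH^{-7/2}|\xi|+(\mu+o(1))|\chi|.$$
All these maps are uniform contractions in the norm $|\xi|+H^2|\chi|$. ∎

Theorems 5 and 8 together solve Problem 1.

**Corollary 9.** Under Assumptions 1 and 2, $X_N/T_N\to1$ in probability.

**Remark 10.** Theorem 5 applies to every column-wise parametrization combined with any sound stability test. Theorem 8 shows that its constants cannot be lowered for this class. It uses the exact sets $\mathcal Z_h$, and we do not claim that the matrix inequalities of [1] attain these constants.

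## V. Beyond column-wise parametrizations

### A. The exact lifted disturbance set

Adjacent columns share most of their disturbances, and [1] suggests exploiting such structure. The set $\Sigma^h_{\rm ex}$ exploits all of it. The next result is deterministic and needs neither Assumption 1 nor Assumption 2.

**Theorem 11.** Suppose all eigenvalues of $A$ have modulus greater than one, and $B_d$ is invertible. Let $\bar x>0$, and choose $h$ so large that $\pi:=\|A^{-h}\|<1$ and
$$2\bar x\,(1+\|A\|)\,\|B_d^{-1}\|\,\frac{\pi}{1-\pi}\le\bar d.\tag{13}$$
Then $h_{\rm ex}<h$ for every record, of any length, that satisfies $\|x(t)\|\le\bar x$ for all $t$.

*Proof.* We show that $\begin{bmatrix}I&0\end{bmatrix}\in\Sigma^h_{\rm ex}$. The closed-loop matrix of this model is $I$ for every gain.

Its residual is $p(t)=x(t+h)-x(t)$, which we extend by zero for $t>N-h$. Define
$$q(t)=-\sum_{j\ge0}A^{-h(j+1)}p(t+jh),\qquad d'(t)=B_d^{-1}\big(q(t+1)-Aq(t)\big).$$
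Then $\|q(t)\|\le2\bar x\pi/(1-\pi)$, so $\|d'(t)\|\le\bar d$ by (13). The lifted disturbance generated by $d'$ telescopes to $q(t+h)-A^hq(t)=p(t)$. ∎

For these plants, no valid description of the lifted disturbance can raise the certified MSI above $O(\ln(2+\bar x/\bar d))$. The obstacle is that the regression does not require $\Theta$ to be the lifting of a one-step model consistent with the data.

### B. Lifting the models instead of the data

Let $\Sigma^h_{\rm one}$ consist of the lifted matrices of all pairs in the one-step set $\Sigma^1_{\rm col}$. Let $h_{\rm one}(K)$ and $h_{\rm one}$ be the corresponding certified bounds. These sets use no knowledge of $A$. The following comparison is a routine consequence of one-step convergence rates as in [8], [9], and we do not optimize its constant.

**Proposition 12.** Suppose Assumptions 1 and 2 hold. There is $\kappa>0$ such that, w.h.p.,

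- $h_{\rm one}(K)=\infty$ if $\lambda<1$;
- $h_{\rm one}\ge N^\kappa$ if $\lambda=1$;
- $h_{\rm one}\ge\kappa\ln N$ if $\lambda>1$.

The same holds for the experiment $u=K_0x+\tilde u$, where $A+BK_0$ is Schur and $\tilde u$ is distributed as the input in Assumption 2.

*Proof.* Apply Lemma 6 with $H=1$, $\beta=1/4$ and $\eta_1=N^{-1/(4\nu)}$. In the closed-loop experiment, apply it to $(A+BK_0,B)$. It follows that, w.h.p., all consistent pairs $(\tilde A,\tilde B)$ are within $\epsilon=N^{-\kappa_0}$ of $(A,B)$, for some $\kappa_0>0$.

There is an induced norm in which $A$ has norm $\lambda$. Telescoping therefore gives
$$\|\tilde A^i-A^i\|\le C\epsilon\, i\,(\lambda+C\epsilon)^{i-1}.$$
If $\lambda<1$, these errors are summable. The closed-loop matrices then change by $O(\epsilon)$ uniformly in $h$, and the contraction persists.

If $\lambda\ge1$, then $\|\Delta\|\le C\epsilon h^2\lambda^h$ for $h\le1/\epsilon$. Lemma 7 certifies $H$ whenever $\epsilon H^4\lambda^H\to0$, which gives the other two claims. ∎

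## VI. Examples

### A. The benchmark of [1]

The exactly discretized benchmark has eigenvalues $1$ and $e^{-0.01}$. It satisfies Assumption 1 with $w=(1,10)$, $b=0.1$ and $c=0.01$. For uniform disturbances,
$$\Lambda^*(y_*)=\sup_{\tau>0}\Big[0.01\bar d\tau-\ln\frac{\sinh(0.1\tau)}{0.1\tau}-\ln\frac{\sinh(0.01\bar d\tau)}{0.01\bar d\tau}\Big].$$
At any fixed noise level, the best column-wise design thus certifies an MSI logarithmic in $N$, although the data support a polynomial one.

This asymptotic law does not explain the short records in [1], where a rank condition intervenes. The strict matrix inequalities of [1] require the matrix with columns $z_h(t)$ to have full row rank, so $n+mh\le N-h+1$. For $N=5$ and $N=50$, this gives $h\le2$ and $h\le24$. These are the noise-free values of the switched approach in Figures 2 and 3 of [1], respectively.

### B. A scalar plant with finite-sample bounds

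Consider $x(t+1)=2x(t)+u(t)+d(t)$, with independent disturbances uniform on $[-0.1,0.1]$. Suppose the goal is to certify $\bar h=10$.

*1) Column-wise lifting.* Let $|u(t)|\le1$ be arbitrary. For the perturbation given by (6), the left side of (4) is at most $2$. Each slack $s_h(\pm1,t)$ is a sum of independent variables, uniform on $[0,\,0.2\cdot2^i]$ for $i<h$. The volume of a simplex therefore gives
$$\mathbb P(h_{\rm col}\ge10)\le\frac{2N\cdot10^{10}}{10!\;2^{45}}<1.6\cdot10^{-10}N.$$
Success with probability one half requires more than $3\cdot10^9$ samples.

*2) One-step data.* Take $x(0)=0$, $u\equiv1$ and $N=1000$. Let $(2+\delta_A,1+\delta_B)$ be consistent with the data. The first and last samples give $|\delta_B|\le0.2$ and $|\delta_A|x(999)\le0.4$. Hence $|\delta_A|x(t)<10^{-9}$ for $t<970$.

With probability at least $1-2(1-0.00445)^{970}>0.97$, the disturbance comes within $0.00089$ of both of its bounds during these steps. In that event, $|\delta_B|<0.0009$. For $K=-(1+2^{-10})$, the closed-loop factors are
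$$1-\delta\sum_{i<h}(2+\delta_A)^i,\qquad 7\cdot10^{-5}<\delta<1.88\cdot10^{-3}.$$
They lie in a compact subset of $(-1,1)$ for $h\le10$. Thus $1000$ samples suffice with probability above $0.97$.

*3) Closed-loop data.* With $x(0)=0$ and $u=-2x+\tilde u$, the state satisfies $|x(t)|\le1.1$. Condition (13) holds for $h=7$, so $h_{\rm ex}\le6$ for every $N$. By Proposition 12, $h_{\rm one}\to\infty$ in probability for the same data.

## VII. Summary and Outlook

For plants with one dominant mode and random experiments as in Assumptions 1 and 2, we found the exact asymptotic limit of column-wise lifting. Certifying $\bar h$ requires $\ln N$ to grow like $\ln^2\bar h$, $\bar h$ or $\bar h^2$, according as that mode is stable, marginal or unstable. Better column bounds cannot change this. For completely unstable plants with invertible $B_d$ and bounded records, even the exact disturbance set leaves a fixed ceiling. Lifting the consistent one-step models exceeds all three limits, and it removes the ceiling in our scalar example.

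The laws for $\lambda\le1$ concern independent inputs, and designed inputs may do better in those cases. Optimal experiments, and sharp constants for several dominant modes, remain to be determined.

## References

[1] S. Wildhagen, J. Berberich, M. Hertneck, F. Allgöwer, "Data-driven analysis and controller design for discrete-time systems under aperiodic sampling," arXiv:2101.00903.

[2] X. Wang, J. Berberich, J. Sun, G. Wang, F. Allgöwer, J. Chen, "Model-based and data-driven control of event- and self-triggered discrete-time linear systems," *IEEE Trans. Cybernetics*, 2023.

[3] S. Wildhagen, J. Berberich, M. Hirche, F. Allgöwer, "Improved stability conditions for systems under aperiodic sampling: model- and data-based analysis," arXiv:2103.14353.

[4] E. Terzi, L. Fagiano, M. Farina, R. Scattolini, "On multi-step prediction models for receding horizon control," arXiv:1802.09767.

[5] M. Lauricella, L. Fagiano, "Set membership identification of linear systems with guaranteed simulation accuracy," arXiv:2001.07628.

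[6] J. Köhler, K. P. Wabersich, J. Berberich, M. N. Zeilinger, "State space models vs. multi-step predictors in predictive control: Are state space models complicating safe data-driven designs?" arXiv:2203.15471.

[7] A. Somalwar, B. D. Lee, G. J. Pappas, N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465.

[8] E.-W. Bai, H. Cho, R. Tempo, "Convergence properties of the membership set," *Automatica*, 1998.

[9] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *Proc. ICML*, 2024.

[10] P. Erdős, A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, 1970.

[11] T. Dunker, M. A. Lifshits, W. Linde, "Small deviation probabilities of sums of independent random variables," in *High Dimensional Probability*, 1998.

[12] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, 1969.

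[13] P. P. Khargonekar, A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automatic Control*, 1985.

## Appendix: Proof of Lemma 3

*Magnitudes.* By symmetry, assume $a^\top v=1$. Then
$$\frac{c^\top g_i(a)}{\|c\|^2\lambda^i}=1+q_i,\qquad q_i=\frac{a^\top(A/\lambda)^i(I-vw^\top)B_dc}{\|c\|^2}.$$
Call $i$ *exceptional* if $\|g_i(a)\|<(1-\epsilon)\|c\|\lambda^i$. For such an index, $\epsilon<|q_i|<2$. If $n=1$, there are none.

Otherwise, let $\mu_1,\dots,\mu_{n-1}$ be the eigenvalues of $A/\lambda$ on $\ker w^\top$, and put $\bar\mu=\max_j|\mu_j|<1$. Choose an integer $D\ge1$ with
$$2\big((1+\bar\mu^D)^{n-1}-1\big)\le\epsilon.$$
Suppose that, for some $i$ and some $D_1,\dots,D_{n-1}\ge D$, all indices
$$i+\sum_{j\in S}D_j,\qquad S\subseteq\{1,\dots,n-1\},\tag{14}$$
are exceptional. The polynomial $\prod_j(z^{D_j}-\mu_j^{D_j})$ is divisible by $\prod_j(z-\mu_j)$. By the Cayley–Hamilton theorem, it annihilates the sequence $q$ when $z$ acts as the shift. Expanding the product gives
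$$|q_{i+D_1+\dots+D_{n-1}}|\le2\big((1+\bar\mu^D)^{n-1}-1\big)\le\epsilon,$$
which is a contradiction.

On the other hand, fix $\delta>0$, and let $E\subseteq\{0,\dots,L-1\}$ have at least $\delta L$ elements. For large $L$, at least $\delta^2L^2/4$ pairs in $E$ differ by $D$ or more. Hence $|E\cap(E-D_1)|\ge\delta^2L/4$ for some $D_1\ge D$. Repeating this step on the intersection, $n-1$ times in total, produces a configuration (14) inside $E$. The required size of $L$ depends only on $\delta$, $D$ and $n$. The number of exceptional indices is therefore $o(L)$, uniformly in $a$. Let $\mathcal I$ consist of the remaining indices.

*Directions.* Put $R'=\lceil2\sqrt{n_d}\,R\rceil$, and consider the linear forms
$$a\mapsto R'\,(g_i(a))_j-k\,(g_i(a))_l,\qquad i<L,\quad j,l\le n_d,\quad k\in\mathbb Z,\ |k|\le R'.$$
There are $Q\le CLR$ such forms. An arrangement of $Q$ hyperplanes in $\mathbb R^n$ has at most $(2Q+1)^n$ faces, so at most $C(LR)^n$ sign patterns occur.

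A sign pattern determines whether $g_i(a)$ vanishes. If it does not vanish, the pattern also determines a coordinate of largest modulus, its sign, and the ratios of the other coordinates to it within $1/R'$. It thus determines $g_i(a)/\|g_i(a)\|$ within $2\sqrt{n_d}/R'\le1/R$.

Choose one representative $a$ for each pattern, and form a list from its normalized vectors $g_i(a)$, using an arbitrary unit vector wherever $g_i(a)=0$. These lists have the required property. ∎
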